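# The Homotopy Type of the Descent Set of a Nondegenerate Pontryagin Extremal in a Problem with Endpoint and Control Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** At a strong local minimum, the maximum of the second variations over all Pontryagin multipliers is nonnegative on the critical cone. We ask what the cone on which this maximum is negative describes when it is not empty. We consider the Mayer problem with endpoint constraints and a compact control set, given by smooth inequalities with linearly independent active gradients. We assume that the Hamiltonian grows quadratically for one multiplier, and that zero is a uniformly regular value of the above maximum. Then the admissible processes of smaller cost in a small strong neighborhood of the extremal form a space homotopy equivalent to the negative cone. The multipliers need not be unique or normal, and no convexity is assumed. If, in addition, all Pontryagin multipliers are normal and the negative cone is not contractible, then every problem with sufficiently $C^1$-close data and the same control set has a relaxed Pontryagin extremal near the given one.

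**Keywords** Strong minimum · Pontryagin minimum principle · Critical cone · Sliding modes · Homotopy type

**Mathematics Subject Classification** 49K15 · 49K40 · 58E05

## 1 Introduction

In the second-order theory of optimal control that goes back to Levitin, Milyutin and Osmolovskii [1], the second variation is replaced by a maximum of quadratic forms over a set of multipliers. For a weak minimum one can use the set $\Lambda$ of all Lagrange multipliers. For a strong minimum one uses the smaller set $M$ of those satisfying the Pontryagin minimum condition.

Osmolovskii [2] gave a short proof, by sliding modes, that at a strong local minimum the corresponding maximum $\Omega_M$ is nonnegative on the critical cone $\mathcal C$. Matching sufficient conditions are known when the Hamiltonian grows quadratically [3,4].

These results compare two sets. One is the *descent set* $D_\varepsilon$ of admissible processes that have smaller cost than the reference process and lie in its strong $\varepsilon$-neighborhood. The other is the *negative cone*
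$$\mathcal N=\{w\in\mathcal C:\ \Omega_M(w)<0\}.$$
Optimality conditions relate only the emptiness of one set to that of the other. Does $\mathcal N$ also determine the shape of $D_\varepsilon$?

The answer is not evident. Elements of $\mathcal N$ are infinitesimal variations of the control. Controls in $D_\varepsilon$ may visit remote parts of a nonconvex, even disconnected, control set, and they may have to do so in order to meet the endpoint constraints.

For a smooth function with a nondegenerate critical point, the question is answered by the Morse lemma. Agrachev and Vakhrameev [5,6] adapted Morse theory to the nonsmooth admissible sets produced by control inequalities, under regularity assumptions on these sets. For mathematical programming, see [7]. Agrachev and Boarotto [8] obtained a normal form of the endpoint map near nice singular curves of a distribution. The index of an individual second variation has been computed in great generality [9]. Recently, Agrachev and Motta [10] derived optimality tests of this kind for piecewise regular extremals. The topology of finite-dimensional systems of quadratic inequalities is studied in [11]. To our knowledge, the homotopy type of the strong descent set of an extremal with a general multiplier set has not been determined.

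We prove that $D_\varepsilon$ and $\mathcal N$ are homotopy equivalent for a compact control set, under two assumptions. The first is quadratic growth of the Hamiltonian for one multiplier. The second is a counterpart, for $\Omega_M$, of the nondegeneracy of a Hessian. Thus large variations of the control affect the homotopy type only through the choice of $M$. When the multipliers in $M$ are normal, we also show that a noncontractible $\mathcal N$ makes the extremal survive perturbations of the problem, as a relaxed extremal.

As in [2], the main tool is sliding modes. Lemma 3.1 is a one-sided variant, with continuous dependence on the data, of Dmitruk's approximation theorem [12], and its proof is a Lyusternik-type iteration. We borrow from metric topology the idea of comparing two spaces through a finite Vietoris–Rips complex. The perturbation argument follows the usual deformation scheme of critical point theory [13].

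Section 2 contains the setting, the results and examples. The proofs occupy Sect. 3, and Sect. 4 lists questions that remain open.

## 2 Descent Set and Negative Cone in the Main Problem

### 2.1 Statement of the Main Problem

Writing $\xi=(\xi_0,\xi_1)=(x(0),x(1))$, consider the problem
$$\text{minimize}\quad J(x,u)=F_0(\xi),\tag{1}$$
$$F_i(\xi)\le0,\quad i=1,\dots,k,\qquad K(\xi)=0,\tag{2}$$
$$\dot x=f(x,u),\qquad u(t)\in U=\{u:\ g(u)\le0\}\quad\text{a.e. in }[0,1].\tag{3}$$
All data are finite-dimensional and of class $C^2$. Throughout, $U$ is compact, and at each point of $U$ the gradients of the active components $g_i$ are linearly independent.

A *process* is a pair $z=(x,u)$ satisfying (3). It is *admissible* if (2) holds. Processes carry the metric $|x(0)-x'(0)|+\|u-u'\|_2$.

Fix an admissible process $\hat w=(\hat x,\hat u)$. Put $\rho(z)=\|x-\hat x\|_\infty$ and
$$D_\varepsilon=\{z\text{ admissible}:\ J(z)<J(\hat w),\ \rho(z)<\varepsilon\}.$$
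Inactive endpoint inequalities play no role for small $\varepsilon$. We delete them and subtract a constant from $F_0$, so that $F_i(\hat\xi)=0$ for $i=0,\dots,k$.

### 2.2 Multipliers, Critical Cone and Quadratic Form

We use the notation of [2]:
$$H=pf(x,u),\qquad \bar H=H+\mu g(u),\qquad l=\sum_{i=0}^k\alpha_iF_i+\beta K.$$
Omitted arguments are taken along $\hat w$. The set $\Lambda$ consists of the tuples $\lambda=(\alpha,\beta,p,\mu)$, with $p$ Lipschitz and $\mu\in L^\infty$, such that
$$\alpha\ge0,\quad|\alpha|+|\beta|=1,\quad\mu\ge0,\quad\mu g(\hat u)=0,$$
$$-\dot p=H_x,\quad -p(0)=l_{\xi_0},\quad p(1)=l_{\xi_1},\quad\bar H_u=0.$$
Its subset $M$ is defined by the minimum condition
$$\Delta H(t,u,\lambda):=H(\hat x(t),u,p(t))-H(\hat x(t),\hat u(t),p(t))\ge0$$
for all $u\in U$ and a.a. $t$. The components $p,\mu$ depend linearly on $(\alpha,\beta)$, and $M$ is a finite-dimensional compact set. A multiplier is *normal* if $\alpha_0>0$.

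Let $\mathcal W_2$ be the Hilbert space of pairs $w=(x,u)$ with $u\in L^2$ and $\dot x=f_xx+f_uu$, normed by $\|w\|^2=|x(0)|^2+\|u\|_2^2$. Put
$$T(t)=\{v:\ g_i'(\hat u(t))v\le0\ \text{ whenever }g_i(\hat u(t))=0\}.$$
The *critical cone* is
$$\mathcal C=\{w\in\mathcal W_2:\ F_i'\xi\le0\ (i=0,\dots,k),\ K'\xi=0,\ u(t)\in T(t)\text{ a.e.}\}.$$
By Lemma 3.2, it is the closure of the cone used in [2]. Set
$$\Omega(w,\lambda)=\langle l_{\xi\xi}\xi,\xi\rangle+\int_0^1\langle\bar H_{ww}w,w\rangle\,dt,\qquad\Omega_M(w)=\max_{\lambda\in M}\Omega(w,\lambda),$$
and let $\Omega(w,w',\lambda)$ be the associated symmetric bilinear form. The negative cone $\mathcal N=\{w\in\mathcal C:\Omega_M(w)<0\}$ carries the norm topology.

### 2.3 Growth and Nondegeneracy Conditions

**(G)** There are $\lambda^*\in M$ and $c>0$ such that $\Delta H(t,u,\lambda^*)\ge c|u-\hat u(t)|^2$ for all $u\in U$ and a.a. $t$.

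**(N)** There is $\kappa>0$ with the following property. For every $w\in\mathcal C$ with $\|x\|_\infty=1$ and $\Omega_M(w)\le\kappa$, there exists $w'\in\mathcal C$ with $\|w'\|\le1/\kappa$ and
$$\Omega(w,\lambda)+2\Omega(w,w'-w,\lambda)\le-\kappa\quad\forall\lambda\in M.\tag{4}$$

Condition (G) is familiar from the sufficient conditions, and it is imposed on one multiplier only. It forces $\hat u$ to be continuous after a change on a null set.

The left side of (4) is the linearization of $\Omega(\cdot,\lambda)$ at $w$. So (N) says that zero is a uniformly regular value of $\Omega_M$ on $\mathcal C$; compare the regular systems of quadratic inequalities in [11]. It allows abnormal multipliers. However, if $M$ contains two opposite elements, it can hold only vacuously.

In many cases (N) is a condition of Jacobi type. Call $w\in\mathcal C$ a *Jacobi field* if, for some $\lambda\in\operatorname{co}M$,
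$$\Omega(w,\lambda)=0,\qquad\Omega(w,w',\lambda)\ge0\quad\forall w'\in\mathcal C.$$

**Proposition 2.1** *Assume (G). Suppose that, for some $\lambda^\circ\in M$ and a.a. $t$, at most one index $i$ satisfies $g_i(\hat u(t))=\mu_i^\circ(t)=0$. Then (N) holds if and only if there is no Jacobi field $w\ne0$ with $\Omega_M(w)=0$.*

The additional hypothesis is automatic when $U$ is given by one inequality. It is not needed for the theorems below.

### 2.4 Homotopy Type of the Descent Set and Persistence of the Extremal

**Theorem 2.1** *Assume (G) and (N). Then, for all sufficiently small $\varepsilon>0$, the spaces $D_\varepsilon$ and $\mathcal N$ are homotopy equivalent. Both are dominated by a finite simplicial complex.*

For empty $\mathcal N$, this is a sufficient condition for a strong minimum of the known kind [3,4].

A *relaxed process* is a pair $(x,\nu)$, where $\nu_t$ is a measurable family of probability measures on $U$ and $\dot x=\langle f(x,\cdot),\nu_t\rangle$. Here $\langle\cdot,\nu_t\rangle$ denotes integration in $u$. It is a *normal relaxed Pontryagin extremal* if it satisfies (2) and there are $\alpha\ge0$ with $\alpha_0>0$, $\beta$ and $p$ such that, along this process,
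$$\alpha_iF_i(\xi)=0\ \ (i\ge1),\qquad-\dot p=\langle H_x,\nu_t\rangle,\qquad-p(0)=l_{\xi_0},\qquad p(1)=l_{\xi_1},$$
and $\nu_t$ is concentrated on the minimizers of $H(x(t),\cdot,p(t))$ over $U$ for a.a. $t$.

**Theorem 2.2** *Assume (G) and (N). Suppose that all elements of $M$ are normal and that $\mathcal N$ is not contractible (the empty set counts as not contractible). Let $C^1$ functions $f^n,F_i^n,K^n$ converge to $f,F_i,K$, together with their first derivatives, uniformly on compact sets. Then, for all large $n$, the problem with these data and the same $U$ has a normal relaxed Pontryagin extremal $(x_n,\nu^n)$, and these can be chosen so that*
$$\|x_n-\hat x\|_\infty+\int_0^1\langle|\cdot-\hat u(t)|^2,\nu^n_t\rangle\,dt\to0.$$

### 2.5 Examples

Below, $y$ is a constant state variable with free initial value, and integrals are put in Mayer form in the usual way. The reference process has $y=0$ and $u=0$.

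**Example 2.1** Let $r_1,\dots,r_k$ be quadratic forms on $\mathbb R^d$, scaled so that $|r_j(y)|\le|y|^2/2$. With $u\in[-1,1]$, minimize $\int u^2dt-|y|^2$ subject to
$$|y|^2+r_j(y)+\int_0^1(u^2-2u^3)\,dt\le0,\qquad j=1,\dots,k.$$
No other admissible process has $\|u\|_\infty<1/2$, so $\hat w$ is a weak local minimum.

Every nonzero $\alpha\ge0$ gives, after normalization, an element of $\Lambda$. The set $M$ is singled out by $\alpha_0\ge\alpha_1+\dots+\alpha_k$, and (G) holds with $\alpha_1=\dots=\alpha_k=0$. We find
$$\mathcal N=\{(y,u):\ r_j(y)+2\|u\|_2^2<0\ \ \forall j\}\simeq\{y:\ r_j(y)<0\ \ \forall j\}.$$
By Proposition 2.1, (N) holds exactly when the active gradients $r_j'(y)$ are positively independent at every nonzero solution of the system $r_j\le0$. So the homotopy type of any regular system of strict quadratic inequalities occurs for $D_\varepsilon$ at a weak local minimum.

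For instance, let $d\ge2$ and $2r_j(y)=\langle n_j,y\rangle^2-(1-\delta)|y|^2$, with pairwise nonparallel unit vectors $n_j$ and small $\delta>0$. Then $D_\varepsilon$ is homotopy equivalent to a wedge of $2k-1$ spheres of dimension $d-2$, and Theorem 2.2 applies.

**Example 2.2** The following problems show the role of the assumptions.

(a) Let $u\in[0,1]$ and $J=\int tu\,dt-(\int u\,dt)^2$. The minimum of $H$ is strict for $t>0$, and $\mathcal C=\{0\}$. Hence (N) holds and $\mathcal N=\emptyset$. But the indicator of $[0,\tau]$ has cost $-\tau^2/2$. So (G) cannot be replaced by strictness almost everywhere.

(b) Let $u\in[-1,1]$ and $J=\int u^2dt-y^4$. Then (G) holds, $\mathcal N=\emptyset$ and $D_\varepsilon\neq\emptyset$. So (N) cannot be dropped.

(c) Let $u\in[-1,1]$, $y\ge0$ and $J=\int u^2dt-y^2$. All assumptions of Theorem 2.2 hold, except that $\mathcal N=\{y>\|u\|_2\}$ is contractible. With the cost $J-y/n$, there is no extremal.

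## 3 Proofs of the Main Results

### 3.1 Expansions Along Sliding Modes

We multiply $f$, and later $f^n$, by a fixed smooth compactly supported function of $x$ that equals one within distance 2 of the curve $\hat x$. All solutions then exist on $[0,1]$.

Let $\Phi=(F_0,\dots,F_k,K)$, with values in $\mathbb R^m$, and write $\Phi(z)$ for its value at the endpoints of $z$. Put
$$\Pi=\mathbb R_+^{k+1}\times\{0\},\qquad\mathbf 1=(1,\dots,1;0)\in\Pi.$$
For $\lambda\in\Lambda$ and $b\in\mathbb R^m$, write $\lambda b=(\alpha,\beta)b$. Note that $|\lambda b|\le|b|$.

We identify a relaxed process with $(x(0),\nu)$ and form convex combinations in these coordinates. A *sliding mode* is a convex combination of finitely many processes.

The convex set $\mathcal R$ of relaxed processes carries the weak\* topology in $\nu$. It is metrizable, its closed subsets with bounded $x(0)$ are compact, and $z\mapsto x\in C[0,1]$ is continuous [14]. For $z\in\mathcal R$, put
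$$\gamma(z)=|x(0)-\hat x(0)|^2+\int_0^1\langle|\cdot-\hat u|^2,\nu_t\rangle\,dt.$$
This function is convex and continuous, and $\gamma(z)\to0$ implies $z\to\hat w$.

Let $W(z)\in\mathcal W_2$ have the initial value $x(0)-\hat x(0)$ and the control $\langle\cdot-\hat u,\nu_t\rangle$. The map $W$ is affine. By Gronwall's inequality,
$$x-\hat x=\text{(state component of }W(z))+O(\gamma(z))\quad\text{in }C[0,1].\tag{5}$$

For $z,z'\in\mathcal R$, let $z^s=(x^s,\nu^s)=(1-s)z+sz'$. The derivatives $y_1=\partial_sx^s$ and $y_2=\partial_s^2x^s$ satisfy, along $x^s$,
$$\begin{aligned}\dot y_1&=\langle f_x,\nu^s\rangle y_1+\langle f,\nu'-\nu\rangle,&y_1(0)&=x'(0)-x(0),\\ \dot y_2&=\langle f_x,\nu^s\rangle y_2+\langle f_{xx},\nu^s\rangle[y_1,y_1]+2\langle f_x,\nu'-\nu\rangle y_1,&y_2(0)&=0.\end{aligned}\tag{6}$$

**First order.** Denote by $Dx(z;z')$ and $D\Phi(z;z')$ the derivatives of $x^s$ and $\Phi(z^s)$ at $s=0$. By (6), they are jointly continuous and affine in $z'$. The first-order Taylor expansions in $s$ are uniform on compact sets. These facts need only $C^1$ data.

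If $p$ solves the adjoint equation along $z$ with $p(1)=l_{\xi_1}(\xi)$, then
$$(\alpha,\beta)D\Phi(z;z')=(p(0)+l_{\xi_0}(\xi))(x'(0)-x(0))+\int_0^1\langle H(x,\cdot,p),\nu'_t-\nu_t\rangle\,dt.\tag{7}$$

Put $A(z)=D\Phi(\hat w;z)$. Then $\lambda A(z)=\int\langle\Delta H,\nu_t\rangle dt$ for $\lambda\in\Lambda$. Let $P$ be the convex cone generated by $\Pi$ and the vectors $A(z)$, where $z$ runs over all processes. By (7), the nonzero functionals that are nonnegative on $P$ are the positive multiples of elements of $M$. (The minimum condition supplies $\mu$, by the linear independence assumption.) By separation,
$$\lambda b>0\ \ \forall\lambda\in M\quad\Longrightarrow\quad b\in\operatorname{int}P.\tag{8}$$

**Second order.** For $w\in\mathcal W_2$, set
$$q(w)=\Phi''(\hat\xi)[\xi,\xi]+\Phi_{\xi_1}(\hat\xi)y(1),$$
where $\dot y=f_xy+f_{xx}[x,x]+2f_{xu}[x,u]$ and $y(0)=0$. Then
$$\Omega(w,\lambda)=\int_0^1\langle\bar H_{uu}u,u\rangle\,dt+\lambda q(w).\tag{9}$$

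Weak convergence in $\mathcal W_2$ implies uniform convergence of $x$. So the quadratic map $q$ is weakly sequentially continuous, and its components are given by compact self-adjoint operators $Q_i$. Define a seminorm by
$$|w|_*^2=\|x\|_\infty^2+\sum_i\langle|Q_i|w,w\rangle.$$
It tends to zero on weakly null sequences. Hence bounded sets are totally bounded for $|\cdot|_*$, and $W$ is continuous from $\mathcal R$ to this seminorm. For a convex combination $w_\theta=\sum\theta_jw_j$, we have
$$q(w_\theta)=\sum_j\theta_jq(w_j)-\sum_{i<j}\theta_i\theta_jq(w_i-w_j),\qquad\text{and always }|q(w)|\le|w|_*^2.\tag{10}$$

Suppose that $\gamma(z),\gamma(z')=O(\rho^2)$ with $\rho\to0$, and let $(\bar x,\bar u)=W(z')-W(z)$. The measure $\nu'-\nu$ has total mass zero. Taylor's formula in $u$ and the Cauchy–Schwarz inequality therefore give, in $L^1$ and uniformly in $s$,
$$\langle f,\nu'-\nu\rangle=f_u\bar u+O(\rho^2),\qquad\langle f_x,\nu'-\nu\rangle=f_{xu}\bar u+o(\rho).$$
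Also $\langle f_x,\nu^s\rangle=f_x+O(\rho)$ and $\langle f_{xx},\nu^s\rangle=f_{xx}+o(1)$. Thus (6) yields
$$y_1=\bar x+O(\rho^2),\qquad y_2=O(\rho^2),\qquad\partial_s^2\Phi(z^s)=q(W(z')-W(z))+o(\rho^2).$$
Integrating twice, we obtain, uniformly in $s\in[0,1]$,
$$\Phi(z^s)=(1-s)\Phi(z)+s\Phi(z')-\tfrac{s(1-s)}2q(W(z')-W(z))+s\,o(\rho^2),\tag{11}$$
$$x^s=(1-s)x+sx'+s\,O(\rho^2).\tag{12}$$
The same calculation on the segment from $\hat w$ to $z$ gives
$$\Phi(z)=A(z)+\tfrac12q(W(z))+o(\rho^2).\tag{13}$$

### 3.2 Continuous Approximation of Sliding Modes

Take controls $u_0,\dots,u_N$, convex weights $\theta_0,\dots,\theta_N$ and a frequency $\omega\ge1$. The *chattering control* $u^\omega$ equals $u_j(t)$ when the fractional part of $\omega t$ lies in
$$[\theta_0+\dots+\theta_{j-1},\ \theta_0+\dots+\theta_j).$$
It depends continuously on all these data in $L^2$. It differs from $u_0$ on a set of measure at most $2(1-\theta_0)$. If $\omega\to\infty$ and the weights converge, the indicator of the $j$th set converges weakly\* to the $j$th limit weight.

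We always choose the frequency by the following rule. Let an error $E(\omega)\ge0$ be jointly continuous in $\omega\in[1,\infty]$ and the data, with $E(\infty)=0$. Given an *accuracy* $\eta\in(0,1]$, take the unique $\omega$ such that
$$\omega^{-1}+\max_{\omega'\ge\omega}E(\omega')=\eta.\tag{14}$$
The left side is jointly continuous and strictly decreasing in $\omega$. Hence $\omega$ depends continuously on $\eta$ and the data, and $E(\omega)<\eta$.

For a sliding mode $z=\sum\theta_jz_j$, the process with the control $u^\omega$ and the initial point $x(0)$ tends to $z$ in $\mathcal R$. This remains true when the data converge as well. As $E$ we take the sum of the deviations of $\Phi$, $\gamma$, $x$ and $W$, the last two measured by $\|\cdot\|_\infty$ and $|\cdot|_*$.

**Lemma 3.1** *Let $B\subset\operatorname{int}P$ be compact. There are $C,\gamma_0>0$ with the following property. To a sliding mode $z=\sum_{j=0}^N\theta_jz_j$, a vector $b\in B$ and a number $\sigma\in(0,\gamma_0]$ such that*
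$$\gamma(z)\le\gamma_0,\qquad\Phi(z)+\sigma b\in-\Pi,$$
*one can assign an admissible process $\tilde z$ with $J(\tilde z)<0$ and*
$$\|\tilde x-x\|_\infty+|W(\tilde z)-W(z)|_*\le C\sigma,\qquad\operatorname{meas}\{\tilde u\ne u_0\}\le2(1-\theta_0)+C\sigma.\tag{15}$$
*It depends continuously on $(\theta,z_0,\dots,z_N,b,\sigma)$, and it does not depend on $z_0$ when $\theta_0=0$.*

*Proof* Choose $\delta\in(0,1]$ such that the closed $2\delta$-neighborhood $B'$ of $B-\delta\mathbf 1$ lies in $\operatorname{int}P$. Each point of $B'$ is interior to a simplex with vertices in $P$. Barycentric coordinates and a finite partition of unity give finitely many processes $\zeta_i$ and continuous functions $v_i\ge0$ on $B'$ such that
$$\sum_iv_i(b')A(\zeta_i)\in b'-\Pi\quad\forall b'\in B'.\tag{16}$$

Put $\bar b=b-\delta\mathbf 1$ and $\sigma_n=2^{-n}\sigma$. We construct processes $z^{(n)}$ and vectors $e_n$, continuous in the data, such that
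$$|e_n|\le\delta,\qquad\Phi(z^{(n)})+\sigma_n(\bar b+e_n)\in-\sigma\delta\mathbf 1-\Pi.\tag{17}$$
Let $z^{(0)}$ be the chattering approximation of $z$ with accuracy $\delta\sigma$, and define $e_0$ by $\Phi(z^{(0)})=\Phi(z)-\sigma e_0$.

Given $z^{(n)}$ and $e_n$, put $v_i=v_i(\bar b+2e_n)$ and form the sliding mode
$$z^{(n)}+\sigma_{n+1}\sum_iv_i(\zeta_i-z^{(n)}).$$
Suppose that $\gamma(z^{(n)})$ and $\sigma$ are below a suitable threshold depending only on $B$. By the continuity of $D\Phi$, the value of $\Phi$ at this mode is then within $\delta\sigma_{n+1}/2$ of $\Phi(z^{(n)})+\sigma_{n+1}\sum v_iA(\zeta_i)$. Let $z^{(n+1)}$ be its chattering approximation with accuracy $\delta\sigma_{n+1}/2$. Then
$$\Phi(z^{(n+1)})=\Phi(z^{(n)})+\sigma_{n+1}\Big(\sum_iv_iA(\zeta_i)-e_{n+1}\Big),\qquad|e_{n+1}|\le\delta.$$
By (16),
$$\Phi(z^{(n+1)})+\sigma_{n+1}(\bar b+e_{n+1})\in\Phi(z^{(n)})+\sigma_n(\bar b+e_n)-\Pi,$$
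so (17) is preserved.

This step changes $x$ and $W$ by $O(\sigma_n)$ in the seminorms of (15). It increases $\gamma$ by at most $O(\sigma_n)$, and it changes the control on a set of measure $O(\sigma_n)$. For small $\gamma_0$, the threshold is therefore never exceeded.

Since $U$ is compact, $z^{(n)}$ converges to a process $\tilde z$, uniformly in the data. The limit satisfies (15), and $\Phi(\tilde z)\in-\sigma\delta\mathbf 1-\Pi$ by (17). If $\theta_0=0$, the construction never uses $z_0$. □

### 3.3 Properties of the Critical Cone

From now on, (G) is assumed. For $w\in\mathcal C$ and $\lambda\in M$,
$$0\ge l_\xi\xi=\int_0^1H_uu\,dt=-\int_0^1\mu g'u\,dt\ge0.$$
Hence $\mu_ig_i'u=0$ a.e. for every $i$. The finite-dimensional second-order necessary condition, applied to (G), now gives $\langle\bar H_{uu}u,u\rangle\ge2c|u|^2$ for $\lambda^*$. Since $|q(w)|\le C\|x\|_\infty\|w\|$, formula (9) implies
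$$\|w\|^2\le C\big(\|x\|_\infty^2+\max\{\Omega_M(w),0\}\big)\quad\forall w\in\mathcal C.\tag{18}$$

*Proof of Proposition 2.1* A nonzero Jacobi field with $\Omega_M(w)=0$ has $x\ne0$ by (18). After normalization it contradicts (4), because (4) extends to $\operatorname{co}M$.

For the converse, let $\lambda\in M$. Controls of critical directions take values in the cones
$$\{v\in T(t):\ \mu_ig_i'v=\mu_i^\circ g_i'v=0\ \ \forall i\}.$$
Each of these is a subspace or half of a subspace. By the minimum condition, $\bar H_{uu}$ is nonnegative on it, and hence on its span. By (9), $\Omega(\cdot,\lambda)$ is weakly sequentially lower semicontinuous on $\mathcal C$.

Suppose that (N) fails for $\kappa=1/n$ at $w_n$. By (18), a subsequence converges weakly to some $w\in\mathcal C$ with $\|x\|_\infty=1$. Lower semicontinuity and the compactness of $M$ give $\Omega_M(w)\le0$ and
$$\max_{\lambda\in M}\big(2\Omega(w,w',\lambda)-\Omega(w,\lambda)\big)\ge0\quad\forall w'\in\mathcal C.$$
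By the minimax theorem, one $\lambda\in\operatorname{co}M$ serves for all $w'$. Taking $w'=w$, we get $\Omega(w,\lambda)=\Omega_M(w)=0$. Thus $w$ is a Jacobi field. □

Denote by $\Xi u$ the value $x(1)$ for the element of $\mathcal W_2$ with control $u$ and $x(0)=0$.

Let $\mathcal C^0$ consist of those $w\in\mathcal C$ for which there is $n$ such that $|u|\le n$, and $u(t)=0$ whenever some $g_i(\hat u(t))$ lies in $(-1/n,0)$.

**Lemma 3.2** *The set $\mathcal C^0$ is dense in $\mathcal C$.*

*Proof* Fix $w\in\mathcal C$. Let $I_n$ be the set where $|u|\le n$ and no $g_i(\hat u)$ lies in $(-1/n,0)$, and let $\chi_n$ be its indicator. The sets $I_n$ increase to a set of full measure.

The finite-dimensional spaces $\{\Xi(\phi\chi_nu):\phi\in L^\infty([0,1],\mathbb R)\}$ increase, so they stabilize at some $n_0$. The stable space is closed. It therefore contains the vectors $\Xi((1-\chi_n)u)$, which tend to zero. Hence these vectors equal $\Xi(\phi_nu)$, with $\phi_n$ supported in $I_{n_0}$ and $\|\phi_n\|_\infty\to0$.

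The element with the initial value $x(0)$ and the control $(\chi_n+\phi_n)u$ has the same endpoints as $w$. For large $n$ we have $\chi_n+\phi_n\ge0$, so it belongs to $\mathcal C^0$. It converges to $w$. □

The forms $\Omega(\cdot,\lambda)$ need not be convex on $\mathcal C$, even up to compact terms. So we use chattering in $\mathcal C$ as well.

**Lemma 3.3** *To $w_0,\dots,w_N\in\mathcal C$, convex weights $\theta$ and $\eta\in(0,1]$, one can continuously assign $\tilde w\in\mathcal C$ such that*
$$|\tilde w-w_\theta|_*\le\eta,\qquad\Omega_M(\tilde w)\le\sum_j\theta_j\Omega_M(w_j)+\sum_{i<j}\theta_i\theta_j|w_i-w_j|_*^2+\eta.\tag{19}$$
*If $\theta_0=0$, then $\tilde w$ does not depend on $w_0$. If $\theta_0\to1$, $\eta\to0$ and the $w_j$ converge, then $\|\tilde w-w_0\|\to0$.*

*Proof* The span of the vectors $\Xi(\phi u)$, with $w\in\mathcal C$ and scalar $\phi\in L^\infty$, has a basis $\Xi(\phi_iu^i)$ with $w^i\in\mathcal C$ and $|\phi_i|\le1$.

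Let $w^\omega\in\mathcal W_2$ have the chattering control $u^\omega$ and the initial value $x_\theta(0)$. Write
$$\Xi(u_\theta-u^\omega)=\sum_ie_i\,\Xi(\phi_iu^i).$$
Define $\tilde w^\omega$ by its initial value and control:
$$x_\theta(0)+\sum_i|e_i|x^i(0),\qquad u^\omega+\sum_i(|e_i|+e_i\phi_i)u^i.$$
This control takes values in $T(t)$, and the endpoints are those of $w_\theta+\sum|e_i|w^i$. Thus $\tilde w^\omega\in\mathcal C$.

Let $\omega\to\infty$ while the data converge. Then $w^\omega-w_\theta\to0$ weakly, so $e_i\to0$ and $\|\tilde w^\omega-w^\omega\|\to0$. Moreover, uniformly on $M$,
$$\int_0^1\langle\bar H_{uu}u^\omega,u^\omega\rangle\,dt-\sum_j\theta_j\int_0^1\langle\bar H_{uu}u_j,u_j\rangle\,dt\to0.$$
By (9) and (10), the violations of (19) with $\eta=0$ tend to zero. Apply rule (14) to the sum of these two violations and $\|\tilde w^\omega-w^\omega\|$.

The last assertion follows because $u^\omega=u_0$ outside a set of measure at most $2(1-\theta_0)$, and convergent sequences in $L^2$ have equi-integrable squares. □

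**Lemma 3.4** *Assume (N). There is $\kappa_1>0$ such that, for every sufficiently small $r>0$, there is a finite, possibly empty, collection $w_1,\dots,w_N\in\mathcal C^0$ with*
$$\|x_j\|_\infty<1,\qquad\Omega_M(w_j)<-\kappa_1r,$$
*and with the following property. Put*
$$S_r=\{w\in\mathcal C:\ \|x\|_\infty=1,\ \Omega_M(w)\le\kappa_1r\}.$$
*In the seminorm $|\cdot|_*$, each $w_j$ is at distance less than $r$ from $S_r$, and each point of $S_r$ is at distance less than $2r$ from some $w_j$.*

*Proof* Let $\tau>0$ be small, and let $w\in\mathcal C$ satisfy $\|x\|_\infty=1$ and $\Omega_M(w)\le\kappa\tau/4$. Take $w'$ from (N). By (18) and (N), both are bounded independently of $\tau$. For $w_\tau=w+\tau(w'-w)$, inequality (4) gives
$$\Omega_M(w_\tau)\le\kappa\tau/4-\kappa\tau+C\tau^2\le-\kappa\tau/2,\qquad\|x_\tau\|_\infty\le1+C_1\tau.$$
Multiply $w_\tau$ by $1-C_1\tau$ and apply Lemma 3.2. This gives $w''\in\mathcal C^0$ with
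$$\|x''\|_\infty<1,\qquad\Omega_M(w'')<-\kappa\tau/4,\qquad|w''-w|_*<C_2\tau.$$
Put $r=C_2\tau$ and $\kappa_1=\kappa/(4C_2)$. It remains to apply this construction to the points of a finite $r$-net of the totally bounded set $S_r$. □

### 3.4 From Processes to Critical Directions

We prepare for both theorems at once. Write $b=(b_0,b')\in\mathbb R\times\mathbb R^{m-1}$, and let $d(b)$ be the distance from $b'$ to $\mathbb R_-^k\times\{0\}$. If all elements of $M$ are normal, put
$$C_0=1+\max_{\lambda\in M}\frac{|(\alpha_1,\dots,\alpha_k,\beta)|}{\alpha_0},\qquad\psi(b)=b_0+C_0d(b),\qquad\mathcal K=\{\psi\le0\}.$$
In this case $\lambda b/\alpha_0+d(b)\le\psi(b)$ for all $\lambda\in M$. Otherwise put $\mathcal K=-\Pi$.

In both cases $-\Pi\subset\mathcal K$, and every $b\in\mathcal K$ satisfies
$$\lambda b\le0\ \ \forall\lambda\in M,\qquad\operatorname{dist}(b,-\Pi)\le C|\lambda^*b|.\tag{20}$$
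Define
$$Z_\varepsilon=\{z\in\mathcal R\setminus\{\hat w\}:\ \Phi(z)\in\mathcal K,\ \rho(z)\le\varepsilon\}\supset D_\varepsilon.$$

We use two standard facts about Young measures $\pi=(\pi_t)_{t\in[0,1]}$ on a Euclidean space [15].

* A sequence with bounded second moments has a subsequence converging to a Young measure against all bounded Carathéodory integrands.
* (Lyapunov's theorem for Young measures.) Given finitely many measurable integrands $\phi_i(t,v)$, integrable for $d\pi_t\,dt$, there is a measurable $u$ with $\int\phi_i(t,u(t))dt=\iint\phi_i\,d\pi_t\,dt$ for all $i$.

**Lemma 3.5** *On $Z_1$ we have $0<\gamma(z)\le C\rho(z)^2$. For every $\eta>0$ there is $\varepsilon>0$ such that each $z\in Z_\varepsilon$ admits $w\in\mathcal C$ with*
$$\|x\|_\infty=1,\qquad\Omega_M(w)<\eta,\qquad|W(z)/\rho(z)-w|_*<\eta.$$

*Proof* Write $\rho=\rho(z)$ and $\gamma=\gamma(z)$. The adjoint equation, the transversality conditions and (G) give
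$$\begin{aligned}\lambda^*\Phi(z)&=\int_0^1\Big(\langle H(x,\cdot,p^*),\nu_t\rangle-H(\hat w,p^*)-H_x(\hat w,p^*)(x-\hat x)\Big)dt+O(\rho^2)\\&\ge c\gamma-C\rho\sqrt\gamma-C\rho^2.\end{aligned}$$
Together with (20), this proves the first assertion. It also shows that $\operatorname{dist}(\Phi(z),-\Pi)=O(\rho^2)$.

For the second assertion, take any sequence $z_n\in Z_1$ with $\rho_n=\rho(z_n)\to0$. It suffices to find a suitable $w$ along a subsequence.

Let $\pi^n_t$ be the image of $\nu^n_t$ under $u\mapsto(u-\hat u(t))/\rho_n$. The second moments are bounded. We may therefore assume that $\pi^n\to\pi$, where $\pi$ has finite second moment. We may also assume that $W(z_n)/\rho_n$ converges weakly to some $\bar w$, whose control is the barycenter of $\pi$.

By (5), $(x_n-\hat x)/\rho_n\to\bar x$ uniformly. Hence $\|\bar x\|_\infty=1$ and $\Phi'(\hat\xi)\bar\xi\in-\Pi$. For active $i$, we have $g_i'v\le C\rho_n|v|^2$ on the support of $\pi_t^n$. So $\pi_t$ is concentrated on $T(t)$.

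Let $\lambda\in M$, and let $\phi(v)\in[0,1]$ be continuous with compact support. On $U$, the increment $\Delta H$ is nonnegative, and it is at least the increment of $\bar H$. Therefore
$$\rho_n^{-2}\lambda A(z_n)\ge\tfrac12\iint\phi(v)\langle\bar H_{uu}v,v\rangle\,d\pi^n_t\,dt-o(1).$$
Let $n\to\infty$ and then $\phi\uparrow1$. From (13) and (20) we obtain
$$\iint\langle\bar H_{uu}v,v\rangle\,d\pi_t\,dt+\lambda q(\bar w)\le0\quad\forall\lambda\in M.\tag{21}$$

For each $j$, Lyapunov's theorem gives a control $u^j$ that reproduces the $\pi$-integrals of the following functions:

* $|v|^2$ and the indicator of $\{v\notin T(t)\}$;
* the linear integrands defining $\Xi$;
* $\langle\bar H_{uu}v,v\rangle$, for $\lambda$ in a basis of the span of $M$;
* the integrands defining the first $j$ coordinates in an orthonormal basis of $L^2$.

The elements $w^j$ with these controls and the initial value $\bar x(0)$ lie in $\mathcal C$ and converge weakly to $\bar w$. Thus $|w^j-\bar w|_*\to0$. By (9) and (21), $\limsup\Omega_M(w^j)\le0$. For large $j$, the element $w=w^j/\|x^j\|_\infty$ serves for all large $n$. □

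### 3.5 Proof of Theorem 2.1

#### 3.5.1 A Finite Complex

By (18), there is $R\ge1$ that bounds $|\cdot|_*$ on $S_r$ for all small $r$. Put $L=10+16R$. Fix $r\le1/16$ so small that Lemma 3.4 applies and
$$L^2r\le\kappa_1/4.\tag{22}$$
Fix the corresponding $w_1,\dots,w_N$. From now on constants may depend on these choices, and $\varepsilon$ is chosen last.

For $h>0$, let $\Sigma(h)$ be the set of convex weights $\theta=(\theta_1,\dots,\theta_N)$ such that $|w_i-w_j|_*\le hr$ whenever $\theta_i\theta_j>0$. It is a finite simplicial complex. On
$$\mathcal G=\{w\in\mathcal W_2:\ |w-w_j|_*<3r\text{ for some }j\},$$
define $\varphi:\mathcal G\to\Sigma(6)$ by taking $\varphi_j(w)$ proportional to $\max\{3r-|w-w_j|_*,0\}$.

By (18) and Lemmas 3.4 and 3.5, for small $\varepsilon$ we have continuous maps
$$\varphi_{\mathcal N}:\mathcal N\to\Sigma(6),\quad w\mapsto\varphi\big(w/\|x\|_\infty\big),$$
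$$\varphi_D:Z_\varepsilon\to\Sigma(6),\quad z\mapsto\varphi\big(W(z)/\rho(z)\big).$$
If $N=0$, then $\mathcal N$ and $Z_\varepsilon$ are empty and the theorem holds. Assume that $N\ge1$.

We will use the following observation.

**(O)** *Let $\theta\in\Sigma(6)$, $|\tilde w-w_\theta|_*\le r$, $|a-\|x_\theta\|_\infty|\le r$ and $\tilde w/a\in\mathcal G$. Then the segment from $\theta$ to $\varphi(\tilde w/a)$ lies in $\Sigma(L)$.*

Indeed, if $\theta_i>0$, then $|w_\theta-w_i|_*\le6r$, and hence $|a-1|\le8r$. Also $|\tilde w/a|_*\le R+4r\le2R$, so $|\tilde w/a-\tilde w|_*\le16Rr$. If $\varphi_j(\tilde w/a)>0$, it follows that
$$|w_j-w_i|_*\le(3+16R+1+6)r=Lr.$$

#### 3.5.2 Comparison with the Negative Cone

Put $\eta_0=\min\{r,\kappa_1r/4\}$. For $\theta\in\Sigma(L)$, let $\iota_{\mathcal N}(\theta)$ be the element given by Lemma 3.3 for the weights $(0,\theta)$ and the accuracy $\eta_0$. By (19) and (22), it belongs to $\mathcal N$.

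By (O), the restriction of $\varphi_{\mathcal N}\iota_{\mathcal N}$ to $\Sigma(6)$ is homotopic in $\Sigma(L)$ to the inclusion.

For $w\in\mathcal N$ and $s\in(0,1]$, apply Lemma 3.3 with $w_0=w/\|x\|_\infty$, the weights $(1-s,s\varphi_{\mathcal N}(w))$ and the accuracy $s\eta_0$. The sum of the pairwise products of the weights is at most $s$. Hence
$$\Omega_M(\tilde w)\le s(-\kappa_1r+L^2r^2+\eta_0)<0.$$
This homotopy extends continuously to $s=0$ by $w/\|x\|_\infty$, and it equals $\iota_{\mathcal N}\varphi_{\mathcal N}(w)$ at $s=1$. Since $\mathcal N$ is invariant under positive scaling,
$$\iota_{\mathcal N}\varphi_{\mathcal N}\simeq\mathrm{id}_{\mathcal N}.\tag{23}$$

#### 3.5.3 Comparison with the Descent Set

We first realize each $w_j$ by processes. Let $\delta_0>0$. The active gradients are uniformly independent on the compact set $U$. So there is a bounded measurable $u_j'$, vanishing where $u_j=0$, such that
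$$g_i'u_j'+\tfrac12\langle g_i''u_j,u_j\rangle=-\delta_0\quad\text{whenever }g_i(\hat u(t))=0,\ u_j(t)\ne0.$$
Since $w_j\in\mathcal C^0$, the control $\hat u+\rho u_j+\rho^2u_j'$ takes values in $U$ for small $\rho>0$. Let $z_j(\rho)$ be the corresponding process starting at $\hat x(0)+\rho x_j(0)$. By (7),
$$A(z_j(\rho))=\rho a_j+\rho^2c_j+o(\rho^2),\qquad a_j=\Phi'(\hat\xi)(x_j(0),x_j(1))\in-\Pi,$$
with some vectors $c_j$. For $\lambda\in M$, the equality $H_u=-\mu g'$ gives
$$2\lambda c_j=\int_0^1\big(2H_uu_j'+\langle H_{uu}u_j,u_j\rangle\big)dt=\int_0^1\langle\bar H_{uu}u_j,u_j\rangle\,dt+O(\delta_0).$$
Fix $\delta_0$ so small that
$$2\lambda c_j+\lambda q(w_j)<-\kappa_1r\quad\text{for all }j\text{ and all }\lambda\in M.\tag{24}$$
Fix also $\delta_1>0$ with $\|x_j\|_\infty\le1-3\delta_1$ for all $j$.

For $\theta\in\Sigma(L)$ and $0<\rho\le\varepsilon$, consider the sliding mode $z(\theta,\rho)=\sum\theta_jz_j(\rho)$. It has $\gamma=O(\rho^2)$. For small $\varepsilon$, (5) gives
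$$W(z(\theta,\rho))=\rho w_\theta+O(\rho^2),\qquad\rho(z(\theta,\rho))\le(1-2\delta_1)\rho.\tag{25}$$
Put $a_\theta=\sum\theta_ja_j$, and define $b(\theta,\rho)$ by
$$\Phi(z(\theta,\rho))=\rho a_\theta-\rho^2b(\theta,\rho).\tag{26}$$
By (13), (10), (22) and (24), these vectors are bounded, and
$$2\lambda b(\theta,\rho)\ge\tfrac78\kappa_1r-o(1)\quad\forall\lambda\in M.$$

Now let $z\in Z_\varepsilon$. Put $\rho=\rho(z)$, $\theta=\varphi_D(z)$, $z^*=z(\theta,\rho)$ and $z^s=(1-s)z+sz^*$. Then $|W(z^*)-W(z)|_*\le3r\rho+O(\rho^2)$. For $0<s\le1$, define $b(z,s)$ by
$$\Phi(z^s)=(1-s)\Phi(z)+s\rho a_\theta-s\rho^2b(z,s).\tag{27}$$
By Lemma 3.5 and (11), $2|b(z,s)-b(\theta,\rho)|\le9r^2+o(1)$. Moreover, $b(z,1)=b(\theta,\rho)$.

It follows from (22) that, for small $\varepsilon$, all the vectors $b(\theta,\rho)$ and $b(z,s)$ lie in a fixed compact set
$$B=\{b:\ |b|\le C,\ \lambda b\ge\kappa_1r/4\ \ \forall\lambda\in M\}.$$
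By (8), $B\subset\operatorname{int}P$. Finally, (12) and (25) give
$$\rho(z^s)\le(1-\delta_1s)\rho.\tag{28}$$

Apply Lemma 3.1 to (26), with $\sigma=\rho^2$ and the weights $(0,\theta)$. Denote the resulting process by $\iota_D(\theta,\rho)$. By (15) and (25), for small $\varepsilon$ it satisfies $\rho(\iota_D(\theta,\rho))<\rho$, so it lies in $D_\varepsilon$. Put $\iota_D(\theta)=\iota_D(\theta,\varepsilon/2)$.

For $\theta\in\Sigma(6)$, set $\tilde w=2W(\iota_D(\theta))/\varepsilon$ and $a=2\rho(\iota_D(\theta))/\varepsilon$. By (5), (15) and (25), these differ from $w_\theta$ and $\|x_\theta\|_\infty$ by $O(\varepsilon)$, the first in $|\cdot|_*$. By (O), the restriction of $\varphi_D\iota_D$ to $\Sigma(6)$ is homotopic in $\Sigma(L)$ to the inclusion.

For $z\in D_\varepsilon$ we have $(1-s)\Phi(z)+s\rho a_\theta\in-\Pi$. So Lemma 3.1 applies to (27), with $z_0=z$, the weights $(1-s,s\theta)$ and $\sigma=s\rho^2$. It gives a process $h(z,s)$ that is continuous for $s>0$.

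By (15) and (28), $\rho(h(z,s))<\rho(z)$ when $\varepsilon$ is small. Hence $h(z,s)\in D_\varepsilon$. By (15), $h$ extends continuously by $h(z,0)=z$. The last assertion of Lemma 3.1 gives
$$h(z,1)=\iota_D(\varphi_D(z),\rho(z)).$$
Moving the second argument linearly to $\varepsilon/2$, we obtain
$$\iota_D\varphi_D\simeq\mathrm{id}_{D_\varepsilon}.\tag{29}$$

#### 3.5.4 End of the Proof

Consider the maps $\iota_{\mathcal N}\varphi_D:D_\varepsilon\to\mathcal N$ and $\iota_D\varphi_{\mathcal N}:\mathcal N\to D_\varepsilon$. The two homotopies in $\Sigma(L)$, together with (23) and (29), give
$$\iota_D(\varphi_{\mathcal N}\iota_{\mathcal N})\varphi_D\simeq\iota_D\varphi_D\simeq\mathrm{id}_{D_\varepsilon},\qquad\iota_{\mathcal N}(\varphi_D\iota_D)\varphi_{\mathcal N}\simeq\iota_{\mathcal N}\varphi_{\mathcal N}\simeq\mathrm{id}_{\mathcal N}.\tag{30}$$
Thus the two maps are homotopy inverse to each other. Relations (23) and (29) also show that $\Sigma(L)$ dominates both spaces. □

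### 3.6 Proof of Theorem 2.2

We keep the objects of Sect. 3.5. The function $\psi$ of Sect. 3.4 is now defined. It is sublinear and nonpositive on $-\Pi$, and $\psi(-\mathbf 1)=-1$.

*Step 1: descent directions.* We show that, for small $\varepsilon$, every $z\in Z_\varepsilon$ admits $z'\in\mathcal R$ with
$$\psi\big(\Phi(z)+D\Phi(z;z')\big)<0,\qquad\|x+Dx(z;z')-\hat x\|_\infty<\varepsilon.\tag{31}$$
Differentiating (27) and (12) at $s=0$, we get
$$\Phi(z)+D\Phi(z;z^*)=\rho a_\theta-\rho^2b\quad(b\in B),\qquad x+Dx(z;z^*)=x^*+O(\rho^2).$$
With $\delta$, $v_i$, $\zeta_i$ from (16), take
$$z'=z^*+\rho^2\sum_iv_i(b-\delta\mathbf 1)(\zeta_i-z^*).$$
We have $D\Phi(z;\zeta_i)=A(\zeta_i)+o(1)$ and $D\Phi(z;z^*)=o(1)$. Since $D\Phi$ is affine in its second argument,
$$\Phi(z)+D\Phi(z;z')\in-\delta\rho^2\mathbf 1-\Pi+o(\rho^2).$$
Also $x+Dx(z;z')=x^*+O(\rho^2)$. Together with (25), this proves (31). Fix such an $\varepsilon$.

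*Step 2: stationary points.* We continue to regard elements of $\mathcal R$ as pairs $(x(0),\nu)$. Let $\Phi^n$ be the endpoint map of the $n$th problem. The symbols $x$, $Dx$ and $\rho$ still refer to the unperturbed system. By (6), $\Phi^n\to\Phi$ and $D\Phi^n\to D\Phi$ uniformly on compact sets.

Put $\Psi=\psi\circ\Phi$ and $\Psi^n=\psi\circ\Phi^n$. Call $z$ *stationary* for $\Psi^n$ if
$$\psi\big(\Phi^n(z)+D\Phi^n(z;z')\big)\ge\Psi^n(z)\quad\forall z'\in\mathcal R.$$
We claim that every open neighborhood $\mathcal V\subset\{\rho<\varepsilon\}$ of $\hat w$ contains such a point for all large $n$.

The set $\mathcal B=\{z\in\mathcal R:\rho(z)\le\varepsilon\}$ is compact, and the zeros of $\Psi$ in $\mathcal B\setminus\mathcal V$ lie in $Z_\varepsilon$. By (31) and compactness, there is $a>0$ with the following property. For all large $n$, each $z\in\mathcal B\setminus\mathcal V$ with $|\Psi^n(z)|\le2a$ admits $z'$ such that
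$$\psi\big(\Phi^n(z)+D\Phi^n(z;z')\big)<\Psi^n(z),\qquad\|x+Dx(z;z')-\hat x\|_\infty<\varepsilon.\tag{32}$$
If $N\ge1$, decrease $a$ so that $\Psi\le-3a$ on the compact set $\iota_D(\Sigma(6))$. Take $n$ so large that also $|\Psi^n-\Psi|\le a/2$ on $\mathcal B$.

Suppose that $\mathcal V$ contains no stationary point of $\Psi^n$. Then (32) is solvable for $z\in\mathcal V$ too. Indeed, take $z'$ satisfying the first inequality and move it toward $z$ until the second holds.

Inequalities (32) are open in $z$ and convex in $z'$. A finite partition of unity therefore gives a continuous solution $z'(z)$ on the compact set $\mathcal B\cap\{|\Psi^n|\le2a\}$. By compactness and the first-order expansions, there are $s_0,c_0>0$ such that, on this set and for $0\le s\le s_0$,
$$z+s(z'(z)-z)\in\mathcal B,\qquad\Psi^n\big(z+s(z'(z)-z)\big)\le\Psi^n(z)-c_0s.$$
Take the step $s=s_0\min\{1,2+\Psi^n(z)/a\}$, and leave $z$ fixed if $\Psi^n(z)\le-2a$. This defines a continuous self-map of $\mathcal B\cap\{\Psi^n\le2a\}$. A sufficiently high iterate $\Gamma$ maps this set into
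$$\mathcal B\cap\{\Psi^n\le-a\}\subset Z_\varepsilon.$$

In particular, $\Gamma(\hat w)\in Z_\varepsilon$. Hence $N\ge1$ and $\mathcal N\ne\emptyset$. Moreover, $\Gamma$ fixes each point of $\iota_D(\Sigma(6))$.

Put $\iota_D(\theta,0)=\hat w$, which is a continuous extension by Lemma 3.5. Then
$$(w,\rho)\mapsto\iota_{\mathcal N}\varphi_D\Gamma\big(\iota_D(\varphi_{\mathcal N}(w),\rho)\big),\qquad0\le\rho\le\varepsilon/2,$$
is a homotopy in $\mathcal N$ from a constant map to $\iota_{\mathcal N}\varphi_D\iota_D\varphi_{\mathcal N}$. By (30), $\mathcal N$ is contractible. This contradiction proves the claim.

*Step 3: the stationary points are extremals.* By Step 2, for large $n$ there are stationary points $z_n$ of $\Psi^n$ with $z_n\to\hat w$. The function $\psi$ is the support function of the compact convex set
$$\{(1,\alpha',\beta):\ \alpha'\ge0,\ |(\alpha',\beta)|\le C_0\}.$$
By the minimax theorem, some $\lambda_n=(1,\alpha_n',\beta_n)$ in this set satisfies
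$$\lambda_n\big(\Phi^n(z_n)+D\Phi^n(z_n;z')\big)\ge\Psi^n(z_n)\quad\forall z'\in\mathcal R.$$
Taking $z'=z_n$ first, we obtain
$$\lambda_n\Phi^n(z_n)=\Psi^n(z_n),\qquad\lambda_nD\Phi^n(z_n;z')\ge0\quad\forall z'\in\mathcal R.\tag{33}$$
By (7), the second relation gives the transversality and minimum conditions along $z_n$.

Every limit point of $\lambda_n$ is nonnegative on $P$, so it is a positive multiple of an element of $M$. By the choice of $C_0$, we have $|(\alpha_n',\beta_n)|<C_0$ for large $n$. The first relation in (33) implies
$$C_0\,d(\Phi^n(z_n))\le|(\alpha_n',\beta_n)|\,d(\Phi^n(z_n)).$$
Hence $d(\Phi^n(z_n))=0$, that is, the endpoint constraints hold. The same relation then gives complementary slackness.

Finally, $\gamma(z_n)\to0$, and the trajectories of $z_n$ in the perturbed systems converge uniformly to $\hat x$. In particular, for large $n$ neither the cutoff nor the deleted inactive constraints affect them. □

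## 4 Conclusions

For a compact control set, under the growth condition (G) and the nondegeneracy condition (N), the function $\Omega_M$ determines the homotopy type of the set of better processes in a strong neighborhood of an extremal. When the Pontryagin multipliers are normal, this type also gives a sufficient test for persistence of the extremal, in the relaxed sense, under $C^1$ perturbations. The test requires neither optimality nor uniqueness of the multiplier.

Two questions remain open. Condition (G) excludes controls with jumps: does Theorem 2.1 extend to broken extremals once the jump terms of [3] are added to $\Omega$? And does Theorem 2.2 have a converse, that is, can an extremal with a contractible negative cone always be removed by a small perturbation?
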